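# The Limits of Moment Closure for Linear-Nonlinear Poisson Cascade Models with Sigmoid Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The spike train statistics of a nonlinear network obey an open hierarchy of equations. Predictions are usually obtained by closing it, so that only quantities attached to at most $k$ neurons are kept. We determine how accurate such predictions can be. The setting is the linear-nonlinear Poisson model on arbitrary finite networks, with a sigmoid gain analytic in a strip and a nonnegative, continuous, summable response function. A closure of order $k$ is any deterministic, label-independent scheme that stores data on $k$-tuples of neurons and updates them by aggregating over one further neuron.

Let $\varepsilon$ be the parameter of the loop expansion, and let $g$ bound the total absolute input weight of a neuron times the maximal slope of the gain. For $0<g<1$, the smallest worst-case error in the stationary firing rates has exact order $\varepsilon^{\Lambda(k)}$ as $\varepsilon\to0$. Here $\Lambda(k)$ is the least number of loops in a graph of treewidth greater than $k$. It equals $1,3,5$ for $k=1,2,3$ and grows linearly. At fixed $\varepsilon$, the error decays exponentially in $k$ for $g<1$ and tends to zero for $g=1$. For $g>1$ it stays above a constant, even on feedforward networks.

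Convergence comes from an expansion whose $d$-th term lets at most $d$ neurons spike. For $g<1$ it applies to cumulant densities of every order, and its terms are $O((C\varepsilon)^d)$ uniformly in the network size.

**Keywords:** Spike train cumulants; Moment closure; Loop expansion; Treewidth; Structure-dynamics relations

## 1 Introduction

Wiring diagrams and recordings of many neurons can now be obtained from the same circuit, and a theory should predict the second from the first. For linear Hawkes processes [2] this is possible. Rates, covariances and higher cumulants are explicit sums over paths and trees in the connectivity matrix [3, 4].

The *linear-nonlinear Poisson (LNP) cascade model*, or nonlinear Hawkes process [5], passes the input of each neuron through a gain function. The statistics of $k$ neurons then depend on those of $k+1$ neurons. This is the *moment-closure problem*. The path integral approach [6, 7] arranges the hierarchy as a series of Feynman diagrams, ordered by their number of loops. Kordovan and Rotter [1] evaluated the one-loop integrals in closed form and predicted rates and covariances for the individual neurons of a given network. They supported the truncation by simulation and left its general justification open.

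Rigorous work on this model describes fluctuations and large deviations around the mean field [8, 9]. Closed equations for correlations have been derived for large networks with random weights [10]. Particular closures have also been analyzed in other fields. In chemical kinetics, neglecting cumulants beyond order two or three reproduces the first one or two corrections to the mean [11]. For epidemics, exact closures have been related to the cycles of the contact network [12], and tree decompositions have been used to build closure formulas [13]. These results do not say how accurate a closure *can* be. They leave open whether some ingenious pair closure predicts the rates of every network.

Here we answer this question for analytic sigmoid gains, in the worst case over networks with bounded total input weight. Below the contraction threshold of [5], the best closure of order $k$ follows the loop expansion until a diagram of treewidth greater than $k$ appears, and no closure of that order gets further. Raising $k$ makes the error tend to zero up to that threshold and not beyond it. The lower bounds need no complexity assumption. They concern the deterministic schemes defined in Section 2.3, which do not include simulation.

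The combinatorial tools come from graph isomorphism testing. The Weisfeiler–Leman algorithm detects exactly the homomorphism counts of graphs of bounded treewidth [15, 16, 19], and its limitations are shown by the parity construction of Cai, Fürer and Immerman [14, 17, 18]. A firing rate, however, involves infinitely many diagrams with both signs, and their sum need not converge. The main analytic step is a bound on all derivatives of the exact statistics with respect to the noise levels of individual neurons. It is used for both the upper and the lower bounds.

## 2 Spiking Model and Methods

### 2.1 Linear-nonlinear Poisson cascade model

A network $G=(W,b)$ consists of $n$ neurons with real weights $W_{ij}$ and baselines $b_i$. It starts at time $0$ without earlier spikes. The counting process $N_j$ of neuron $j$ has intensity $\phi(X_j(t))/\varepsilon$, where

$$X_i(t)=b_i+\sum_j W_{ij}\int_{[0,t)}h(t-u)\,Z_j(du),\qquad Z_j=\varepsilon N_j. \tag{1}$$

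This is the model of [1] with response function $h(t/\tau)/\tau$, time measured in units of $\tau$, and $\varepsilon=1/\tau$. The following assumptions hold throughout.

* **(A1)** The function $h\ge0$ is continuous on $[0,\infty)$, with $\int h=1$ and $\|h\|_*:=\sum_{l\ge0}\sup_{[l,l+1]}h<\infty$.
* **(A2)** The gain $\phi:\mathbb R\to[0,1]$ is nondecreasing, has a bounded holomorphic extension to a strip around $\mathbb R$, and satisfies $\sup\phi'=1$.

The normalizations are choices of units. Exponential and $\alpha$-type response functions satisfy (A1), and $\phi(x)=1/(1+e^{-4x})$ satisfies (A2).

Let $\mathcal N_g$ be the class of all finite networks with $\max_i\sum_j|W_{ij}|\le g$. The stationary rate of neuron $i$ is $r_i=\limsup_{t\to\infty}\mathbb E\,\phi(X_i(t))$.

### 2.2 Networks of spiking and non-spiking neurons

We give each neuron its own noise level $\varepsilon_j\ge0$ and amplitude $\gamma_j\in[0,1]$. With independent unit Poisson measures $\Pi_j$, its output is

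$$Z_j(dt)=\varepsilon_j\,\Pi_j\big(dt\times[0,\gamma_j\phi(X_j(t))/\varepsilon_j]\big).$$

For $\varepsilon_j=0$ the neuron does not spike, and we set $Z_j(dt)=\gamma_j\phi(X_j(t))\,dt$. The original model has $\varepsilon_j=\varepsilon$ and $\gamma_j=1$.

Two predictable inputs, used with the same Poisson measure, give outputs with

$$\mathbb E|Z_j-Z_j'|(dt)\le\mathbb E|\phi(X_j(t))-\phi(X'_j(t))|\,dt\le \mathbb E|X_j(t)-X_j'(t)|\,dt. \tag{2}$$

As in [5], Picard iteration therefore converges to a unique solution of (1).

Let $d(t)$ be the supremum of $\mathbb E|X_i(t)-X_i'(t)|$ over neurons and over copies $X'$ started before time $0$. It is bounded, and (2) gives $d(t)\le g\int_t^\infty h+g\,(h*d)(t)$. Hence $d(t)\to0$ if $g<1$. In a feedforward network the same argument applies neuron by neuron, for any $g$. In both cases $r_i$ is a limit.

Fix neurons $i_1,\dots,i_\nu$ and times $t_1<\dots<t_\nu$. For $\gamma_j\equiv1$, the moment measure $\mathbb E\prod_aZ_{i_a}(dt_a)$ has density

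$$R=\mathbb E\prod_{a=1}^{\nu}\phi\big(X^+_{i_a}(t_a)\big), \tag{3}$$

where $X^+$ solves (1) with baselines $b_i+\sum_a\varepsilon_{i_a}W_{ii_a}h(t-t_a)1_{t>t_a}$. This follows from Mecke's formula [20]: add a Poisson point at $t_a$ for each spiking $i_a$, and integrate over the marks for which all added points become spikes. For general $\gamma$ we take (3) as a definition.

A *statistic of order $\nu$* is such a moment density or the corresponding cumulant density, which is a fixed polynomial in moment densities. For $g<1$ we include the stationary limits, in which all $t_a$ are shifted to infinity together.

### 2.3 Closures of order $k$

The *local data* of a tuple of neurons are its baselines, the weights between its entries, and the information on which entries coincide.

**Definition.** A *closure of order $k$* assigns states $\mathsf U_0(\mathbf i),\mathsf U_1(\mathbf i),\dots$, with values in arbitrary sets, to every tuple $\mathbf i$ of length $1,\dots,k$, as follows.

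1. The state $\mathsf U_0(\mathbf i)$ is a function of the local data of $\mathbf i$.
2. The *view* of $(\mathbf i,j)$ in round $l$ lists its local data and, for each sequence of at most $k$ positions in $(\mathbf i,j)$, the state $\mathsf U_l$ of the tuple at those positions.
3. The state $\mathsf U_{l+1}(\mathbf i)$ is a function of the multiset of views of $(\mathbf i,j)$, as $j$ runs over all neurons.

The *output* at $\mathbf i$ is any function of the sequence $(\mathsf U_l(\mathbf i))_{l\ge0}$. All these functions may depend on $\phi,h,g,\varepsilon$ and $l$, but they are the same for every network. They need not be continuous or computable.

For example, when $h$ is exponential, the joint law of $X_{i_1},\dots,X_{i_k}$ evolves by a sum over $j$ of terms involving their joint law with $X_j$. Any rule that reconstructs these terms from $k$-neuron marginals gives, after time stepping, a closure of order $k$. This covers cumulant neglect and Kirkwood superposition. Matrix products and Neumann series have order two. States may also be functions of many times, or entire path laws.

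The best possible error is

$$\mathcal E_k(g,\varepsilon)=\inf_{\text{closures of order }k}\ \sup_{G\in\mathcal N_g}\ \max_i\,\big|r_i-\text{output}(i)\big|.$$

Call a quantity *$k$-accessible* if it is the output of a closure of order $k$. The closure that discards nothing is the $k$-dimensional Weisfeiler–Leman algorithm, and the accessible quantities are the functions of its state sequence. They are therefore closed under pointwise operations and limits.

They are also closed under summing over $j$ any function of the local data of $(\mathbf i,j)$ and of accessible quantities on its subtuples. Indeed, on two given finite networks, the partition of tuples by state stops refining after finitely many rounds, and the next round determines the sum.

### 2.4 Operator representation of the model

Let $\delta$ be the reciprocal of an integer, and round the $t_a$ down to multiples of $\delta$. A *site* is a pair $s=(j,u)$ with $u\in\delta\mathbb N_0$ and $u\le t_\nu$. Put $w_{(i,t),(j,u)}=W_{ij}h(t-u)1_{t>u}$.

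In the discrete model, site $s$ emits $\varepsilon_j$ times a Poisson variable of mean $\lambda/\varepsilon_j$, where $\lambda=\delta\gamma_j\phi(X_s)$. If $\varepsilon_j=0$, it emits $\lambda$. Drive both models by the same Poisson measures. By (2), the largest mean difference of their inputs satisfies $d(t)\le e_\delta(t)+g\|h\|_*\int_0^td$, where $e_\delta$ is bounded and tends to zero pointwise. Gronwall's inequality shows that the discrete version $R^\delta$ of (3) converges to $R$.

Let $x$ be the vector of inputs accumulated at all sites, and put $\partial_s=\sum_{s'}w_{s's}\,\partial/\partial x_{s'}$. Averaging over the emission at $s$ acts on functions of $x$ as

$$P_s=\exp\big(\delta\gamma_j\phi(x_s)D_{\varepsilon_j}\big),\qquad D_\varepsilon=\frac{e^{\varepsilon\partial_s}-1}{\varepsilon}=\int_0^1e^{\theta\varepsilon\partial_s}\partial_s\,d\theta. \tag{4}$$

Here $e^{\varepsilon\partial_s}$ is a translation, and it leaves $x_s$ unchanged. With earlier sites written to the left,

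$$R^\delta=\Big(\prod_sP_s\Big)F\,(x^0),\qquad F(x)=\prod_a\phi(x_{(i_a,t_a)}),\qquad x^0_{(i,t)}=b_i+\sum_a\varepsilon_{i_a}w_{(i,t),(i_a,t_a)}. \tag{5}$$

The Taylor series of $\exp(\lambda D_\varepsilon)$ in increments $\mu,\eta$ of $\lambda,\varepsilon$ is

$$\exp(\lambda D_\varepsilon)\,\exp\Big(\mu A_1\partial_s+(\lambda+\mu)\sum_{p\ge2}\frac{\eta^{p-1}}{p!}A_p\partial_s^p\Big),\qquad A_p=\int_0^1p\,\theta^{p-1}e^{\theta\varepsilon\partial_s}d\theta. \tag{6}$$

For $\varepsilon>0$ this follows by differentiating (4), since all operators commute. Both $\exp(\lambda D_\varepsilon)$ and $A_p$ are averages of translations, and they extend continuously to $\varepsilon=0$. Thus $P_s$ preserves the smooth functions of $(x,\gamma,\varepsilon)$ that are bounded together with each derivative, boundary included.

#### 2.4.1 Feynman rules and treewidth

Take $\nu=1$, $\gamma_j=1$ and $\varepsilon_j=\varepsilon$, and let $\bar x$ be the deterministic input at $\varepsilon=0$. By (5) and (6), the Taylor series of $R^\delta$ at $\varepsilon=0$ is obtained by applying the time-ordered exponential of

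$$\delta\sum_s\Big[\big(\phi(\bar x_s+y_s)-\phi(\bar x_s)\big)\partial_s+\phi(\bar x_s+y_s)\sum_{p\ge2}\frac{\varepsilon^{p-1}}{p!}\partial_s^p\Big]$$

to $\phi(\bar x_{(i,t)}+y_{(i,t)})$ and setting $y=0$. Since $\partial_s$ involves only later sites, all derivatives can be moved to the left. The product rule then gives a sum over directed acyclic multigraphs with a single sink, the root $(i,t)$:

* An edge from $s$ to $s'$ contributes $w_{s's}$.
* A vertex with $q$ incoming edges contributes $\phi^{(q)}(\bar x_s)$.
* A non-root vertex has $p\ge1$ outgoing edges, with $(p,q)\ne(1,0)$, and contributes a further factor $\delta\varepsilon^{p-1}$.
* The sites of the non-root vertices are summed without restriction, with a combinatorial factor that depends only on the graph.

Summing chains of $(1,1)$ vertices gives the propagator and the rules of [1, 7]. The power of $\varepsilon$ is $L=|E|-|V|+1$, which we call the number of *loops* of a connected graph. Only finitely many diagrams contribute for given $L$ and $\delta$. Indeed, at most $L$ vertices have $p\ge2$, and all others lie on the at most $2L$ time-ordered chains that leave them.

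To *eliminate* a vertex of an undirected graph, join its neighbours pairwise and delete it. A graph has *treewidth* at most $k$ if its vertices can be eliminated in an order in which each has at most $k$ neighbours at its turn. The last vertex can then be prescribed. Treewidth does not increase under taking minors [21]. Define

$$\Lambda(k)=\min\{\text{number of loops of }H:\ H\text{ connected, with treewidth}>k\}.$$

**Lemma 1.** *For $\nu=1$ and $L<\Lambda(k)$, the coefficient of $\varepsilon^L$ in $R^\delta$ is $k$-accessible.*

*Proof.* The values $\bar x_{(j,u)}$ are $1$-accessible by recursion in $u$. Each contributing diagram has treewidth at most $k$. Fix the times of its vertices, and sum over neuron indices in an elimination order that ends at the root. Each step sums over one index and produces a factor with at most $k$ indices. By Section 2.3, this preserves accessibility. ∎

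## 3 Results

### 3.1 Accuracy of closures

As an example, the one-loop correction to the rates in [1] can be written as

$$\frac{\varepsilon}{2}\sum_{j,l}\widehat\Delta_{ij}(0)\,\phi''(\bar x_j)\,\phi(\bar x_l)\int (Wh*\Delta)_{jl}(t)^2\,dt,$$

where $\Delta$ is the tree-level propagator. No intermediate quantity needs more than two neuron indices, so this is a closure of order two. The first theorem says how far any such calculation can be taken.

**Theorem 1.** *Assume (A1) and (A2).*

**(a)** *Let $0<g<1$. There are $c,C>0$, depending only on $\phi,h,g$, such that for all $k\ge1$ and $0<\varepsilon\le1$,*

$$(c\varepsilon)^{\Lambda(k)}\ \le\ \mathcal E_k(g,\varepsilon)\ \le\ \min\big\{(C\Lambda(k)\varepsilon)^{\Lambda(k)},\ (C\varepsilon)^k\big\}. \tag{7}$$

*The lower bound already holds on excitatory feedforward networks with $O(k)$ neurons and in-degree at most four.*

**(b)** *Let $0<g<1$ and fix any $\varepsilon>0$. There are $\vartheta_0,\vartheta\in(0,1)$ and $C'$ with $\vartheta_0^k\le\mathcal E_k(g,\varepsilon)\le C'\vartheta^k$ for all $k$.*

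**(c)** *For every $\varepsilon>0$, $\mathcal E_k(g,\varepsilon)\to0$ as $k\to\infty$ if and only if $g\le1$. For $g>1$, the error is at least a constant $c(\phi,g)>0$ for all $k$ and $\varepsilon$, already on excitatory feedforward networks.*

Convergence in $k$ is achieved by the following expansion. For a statistic $R$ and a set $S$ of neurons, let $R(S)$ be its value when $\varepsilon_j=\varepsilon$ on $S$, $\varepsilon_j=0$ elsewhere, and $\gamma_j\equiv1$. All neurons remain in the network, but only those in $S$ spike. Put

$$R_d=\sum_{|S|=d}\ \sum_{A\subseteq S}(-1)^{d-|A|}R(A). \tag{8}$$

This is an anchored decomposition [22] in the noise levels. The term $R_0$ is the mean-field value, and $R_1$ adds up the effects of letting one neuron spike at a time.

**Theorem 2.** *Assume (A1) and (A2), and let $R$ be a statistic of order $\nu$ of a network in $\mathcal N_g$. Suppose that $g<1$, or that $g$ is arbitrary and $t_\nu\le T$. There are constants $B,C$, depending only on $\phi,h,g,\nu$ and in the second case on $T$, such that the following hold for all $\varepsilon>0$ and $k,L\ge1$.*

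**(a)** *The term $R_d$ is $(d+\nu)$-accessible, and*

$$|R_d|\le B(C\varepsilon)^d,\qquad\Big|R-\sum_{d<k}R_d\Big|\le B(C\varepsilon)^k.$$

**(b)** *There are $\vartheta<1$ and explicit weights $a_{k,d}$, determined by $C\varepsilon$ alone, with*

$$\Big|R-\sum_{d<k}a_{k,d}R_d\Big|\le\frac{2B\,\vartheta^k}{1-\vartheta}.$$

**(c)** *The Taylor polynomial of $R$ at $\varepsilon=0$ of degree $L-1$ has error at most $B(CL\varepsilon)^L$.*

Part (c) justifies the loop expansion to all orders. Part (a) reaches the same powers of $\varepsilon$ without the factor $L^L$.

### 3.2 General derivative bounds

For $\rho\in(0,1]$ and an integer $m\ge1$, define

$$\|R\|_m=\sum_{\alpha\in\mathbb N_0^n}\ \sum_{\beta\in\{0,\dots,m\}^n}\frac{\sup|\partial_\gamma^\alpha\partial_\varepsilon^\beta R|}{\alpha!\,\beta!}\ \rho^{|\alpha|}\Big(\frac{\rho^2}{m}\Big)^{|\beta|}.$$

The suprema run over $\gamma\in[0,1]^n$ and $\varepsilon\in[0,\infty)^n$.

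**Lemma 2.** *Under the hypotheses of Theorem 2, $R$ is smooth in $(\gamma,\varepsilon)$. There are $\rho$ and $B$, depending only on the quantities listed there, with $\|R\|_m\le B$ for every $m\ge1$.*

The cost of a derivative thus depends on how often a single neuron is differentiated, and not on the total order. The proof uses Cauchy's method of majorants, and then dominates the Poisson cumulants by the moments of a bounded noise.

*Proof.* We first treat the discrete moment density (5).

*Step 1: majorants.* For a function $F(x,\gamma,\varepsilon)$, let $[F](y,\zeta,\eta)$ be the formal series whose coefficients are the suprema, over all base points, of the absolute Taylor coefficients of $F$. Write $\preceq$ for coefficientwise inequality. Put

$$\Psi(y)=\sum_{l\ge1}\frac{\|\phi^{(l)}\|_\infty}{l!}y^l,\qquad\Phi=1+\Psi,\qquad\nabla_s=\sum_{s'}|w_{s's}|\frac{\partial}{\partial y_{s'}}.$$

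By (A2), $\Psi$ converges near zero and $\Psi'(0)=1$.

In (6), the increment $\mu$ is majorized by $\delta\Psi(y_s)+\delta\zeta_j\Phi(y_s)$, and $\lambda+\mu$ by $\delta(1+\zeta_j)\Phi(y_s)$. Averages of translations do not increase suprema, and $\Phi\preceq\Phi^p$. Hence

$$[P_sF]\preceq K_j\big(\Phi(y_s)\nabla_s\big)\,e^{\delta\Psi(y_s)\nabla_s}[F],\qquad K_j(z)=\exp\Big(\delta\zeta_jz+\delta(1+\zeta_j)\sum_{p\ge2}\frac{\eta_j^{p-1}z^p}{p!}\Big).$$

With a new variable $\sigma_s$, write $K_j(\Phi\nabla_s)=K_j(\partial/\partial\sigma_s)\,e^{\sigma_s\Phi\nabla_s}|_{\sigma_s=0}$. The remaining exponentials are shifts of $y$. Composing them gives

$$\Big[\prod_sP_s\,F\Big]\preceq\prod_{s=(j,u)}K_j\Big(\frac{\partial}{\partial\sigma_s}\Big)\mathcal F(y,\sigma)\Big|_{\sigma=0},\qquad\mathcal F=\prod_a\Phi\big(Y_{(i_a,t_a)}\big), \tag{9}$$

where $Y$ is defined recursively in time by

$$Y_s=y_s+\sum_{s'}|w_{ss'}|\big(\delta\Psi(Y_{s'})+\sigma_{s'}\Phi(Y_{s'})\big). \tag{10}$$

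The series $\mathcal F$ has nonnegative coefficients.

On the right of (9), delete all terms of degree greater than $m$ in some $\eta_j$. Evaluate the rest at $\zeta_j=\rho$, $\eta_j=\rho^2/m$ and $y_s=\nu g\|h\|_*\rho$, and call the result $\mathcal S$. This value of $y$ dominates the dependence of $x^0$ on $\varepsilon$ in (5). The chain rule therefore gives $\|R^\delta\|_m\le\mathcal S$.

*Step 2: a bounded noise.* Take independent offsets $\omega_{j,l}$, uniform on $\{0,\delta,\dots,1-\delta\}$, and define the random field

$$\sigma_{(j,u)}=\delta\rho+\frac\rho m\sum_{l=1}^{3m}1\{u-\omega_{j,l}\in\mathbb Z\}. \tag{11}$$

We claim that $\mathcal S\le\mathbb E\,\mathcal F(y,\sigma)$. By positivity and independence, it suffices to compare both sides on a monomial in the variables $\sigma_{(j,u)}$ of one neuron $j$.

Applied to such a monomial, the operators in (9) give a sum over partitions of its factors into blocks, each block within one site. A singleton has weight $\delta\rho$. A block of size $p\ge2$ has weight

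$$\delta(1+\rho)(\rho^2/m)^{p-1}\le2m\cdot\delta(\rho/m)^p.$$

After the deletion in Step 1, the number $\ell$ of these larger blocks is at most $m$.

Now expand the expectation of the monomial using (11). Each factor selects either the constant or one of the $3m$ indicators. Given a partition, let the singletons select the constant, and let the larger blocks select distinct indices $l$, one per block. There are at least $(2m)^\ell$ such selections. Each has expectation $\delta\rho$ per singleton times $\delta(\rho/m)^p$ per larger block. Different partitions give different selections, and all remaining selections contribute nonnegative terms. This proves the claim.

*Step 3: the recursion stays small.* By (A1), $\delta\sum_{u>0}h(u)\le1+\rho$ for small $\delta$, the sum running over the grid. Each indicator in (11) is supported on a lattice of spacing one. For every realization, therefore,

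$$\sum_{u<t}h(t-u)\,\sigma_{(j,u)}\le(2+3\|h\|_*)\rho.$$

Choose $y_*>0$ with $\Psi(y_*)\le\min(1,2y_*)$. As long as the earlier values of $Y$ are at most $y_*$, the $y$ and $\sigma$ terms in (10) add up to at most $C_0\rho$, with $C_0=C_0(h,g,\nu)$.

If $g<1$, decrease $y_*$ until $g\Psi(y_*)<y_*$. Choose $\rho$ with $C_0\rho+g(1+\rho)\Psi(y_*)\le y_*$. Induction in time gives $Y_s\le y_*$.

If instead $t_\nu\le T$, put $\kappa=4g\|h\|_*$, so that $2g\delta\sum_{u>0}h(u)e^{-\kappa u}\le\frac12$. Choose $\rho$ with $C_0\rho\le\frac12y_*e^{-\kappa T}$. Since $\Psi(y)\le2y$ on $[0,y_*]$, induction gives $Y_{(i,t)}\le y_*e^{\kappa(t-T)}$.

In both cases $\mathcal F\le2^\nu$, and so $\|R^\delta\|_m\le2^\nu$.

*Step 4: limits and cumulants.* For a fixed network, every derivative of $R^\delta$ is now bounded uniformly in small $\delta$, and for $g<1$ also in the times. By the Arzelà–Ascoli theorem, the limit $\delta\to0$ and the stationary limit hold with all derivatives. Fatou's lemma preserves the bound. Finally, $\|\cdot\|_m$ is submultiplicative by the product rule, so the bound extends to cumulant densities with a larger $B$. ∎

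### 3.3 Convergent predictions

*Proof of Theorem 2.* Put $C=\rho^{-2}$. On the diagonal $\varepsilon_j\equiv\varepsilon$, Lemma 2 with $m=L$ gives

$$\frac1{L!}\Big|\frac{d^LR}{d\varepsilon^L}\Big|\le\sum_{|\beta|=L}\frac{\sup|\partial_\varepsilon^\beta R|}{\beta!}\le B(CL)^L.$$

Taylor's theorem proves (c).

For (a), let $\mathcal R(\theta)=\sum_dR_d\theta^d$. By inclusion-exclusion, this is the mean of $R(S)$ when each neuron belongs to $S$ independently with probability $\theta$. In particular $\mathcal R(1)=R$. The quantity $\mathcal R^{(d)}(\theta)/d!$ is a sum over $|S|=d$ of averages of the $d$-fold difference in the variables $\varepsilon_j$, $j\in S$. Each difference is the integral of $\big(\prod_{j\in S}\partial_{\varepsilon_j}\big)R$ over $[0,\varepsilon]^S$. Lemma 2 with $m=1$ yields

$$|\mathcal R^{(d)}(\theta)|/d!\le B(C\varepsilon)^d\qquad(0\le\theta\le1). \tag{12}$$

Both inequalities in (a) follow, the second by Taylor's theorem.

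For accessibility, rewrite (8) as

$$R_d=\sum_{l\le d}(-1)^{d-l}\binom{n-l}{d-l}\sum_{|A|=l}R(A).$$

The number $n$ is accessible. For distinct neurons $j_1,\dots,j_l$, attach fixed independent Poisson measures to the positions $1,\dots,l$. Let the state of $(j_1,\dots,j_l,i)$ be the current Picard iterate of $X_i$, as a function of these measures, in the network where only $j_1,\dots,j_l$ spike. The next iterate is a sum over one neuron $j$. Its terms depend only on local data and on the state of $(j_1,\dots,j_l,j)$.

The tuple $(j_1,\dots,j_l,i_1,\dots,i_\nu)$ thus has access to the joint law of $Z_{i_1},\dots,Z_{i_\nu}$, and hence to $R(\{j_1,\dots,j_l\})$. Summing over $j_1,\dots,j_l$ one at a time completes (a).

For (b) we use a conformal map from Barvinok's interpolation method [23]. Put $\lambda=4C\varepsilon$. By (12), $|\mathcal R|\le2B$ at all complex points within distance $2/\lambda$ of $[0,1]$. Let

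$$\theta(z)=-\frac1\lambda\log\big(1-(1-e^{-\lambda})z\big),\qquad\vartheta=\frac{1-e^{-\lambda}}{1-e^{-\lambda-1}}.$$

Then $\theta(0)=0$ and $\theta(1)=1$. For $|z|\le1/\vartheta$,

$$-\frac{\log2}\lambda\le\operatorname{Re}\theta(z)\le1+\frac1\lambda,\qquad|\operatorname{Im}\theta(z)|\le\frac{\pi}{2\lambda},$$

so $|\mathcal R(\theta(z))|\le2B$. By Cauchy's estimate, the Taylor polynomial of $\mathcal R\circ\theta$ of degree $k-1$ has error at most $2B\vartheta^k/(1-\vartheta)$ at $z=1$. Its value there is $\sum_{d<k}a_{k,d}R_d$, where $a_{k,d}$ is the sum of the coefficients of $z^0,\dots,z^{k-1}$ in $\theta(z)^d$. ∎

*Upper bounds in Theorem 1(a) and (b).* Take $R=r_i$. The terms $R_0,\dots,R_{k-1}$ are $k$-accessible, which gives the bounds $(C\varepsilon)^k$ and $C'\vartheta^k$. The Taylor coefficients of $r_i$ of order below $\Lambda(k)$ are limits of those in Lemma 1, by Step 4 above, and are therefore $k$-accessible. Theorem 2(c) with $L=\Lambda(k)$ gives the remaining bound. The constant $B$ is absorbed into $C$. ∎

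### 3.4 Explicit exponents

A graph has treewidth greater than one exactly when it contains a cycle. Thus $\Lambda(1)=1$, and mean-field theory attains the optimal exponent for $k=1$.

**Example I: pair closures.** Treewidth exceeds two exactly when $K_4$ is a minor [21]. The number of loops does not increase under taking connected minors, so $\Lambda(2)=3$. A pair closure can give the rates correctly through two loops, and none can do so through three.

**Example II: triplet closures.** Treewidth exceeds three exactly when one of four graphs is a minor [24]. These are $K_5$, the octahedron, the pentagonal prism and the Wagner graph, with $6,7,6$ and $5$ loops. Hence $\Lambda(3)=5$.

For $k\ge2$, choose among the graphs attaining $\Lambda=\Lambda(k)$ one with the fewest vertices. Its degrees are at least three, since eliminating a vertex of lower degree would give a smaller example. Split each vertex of higher degree into a path of vertices of degree three. The result is a cubic graph $H_1$ with $\Lambda$ loops, $2\Lambda-2$ vertices and treewidth greater than $k$.

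Cubic graphs on $N$ vertices have treewidth at most $(1/6+o(1))N$ [25], while cubic expanders have treewidth at least a constant times $N$ [26]. Consequently,

$$(3-o(1))\,k\le\Lambda(k)\le Ck. \tag{13}$$

### 3.5 Networks that no closure can tell apart

Consider two networks, each with one marked neuron. They are *$k$-matched* if there is a nonempty family $\mathcal M$ of partial bijections between them, each of size at most $k+1$, with these properties:

* The maps preserve weights, baselines and the property of being marked.
* The family is closed under restriction.
* For each $f\in\mathcal M$ of size at most $k$, there is a bijection $\pi$ between the neuron sets with $f\cup\{j\mapsto\pi j\}\in\mathcal M$ for every $j$.

This is a form of Hella's bijective game [27]. If $f\in\mathcal M$ has the entries of $\mathbf i$ as its domain, then $\mathsf U_l(\mathbf i)=\mathsf U_l(f\mathbf i)$ for every closure of order $k$. This follows by induction on $l$, because $(\mathbf i,j)$ and $(f\mathbf i,\pi j)$ have equal views. Extending the empty map shows that the marked neurons are paired by a map in $\mathcal M$. They therefore receive the same output.

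**Proposition 3.** *For $g,\varepsilon_0>0$ there is $c=c(\phi,h,g,\varepsilon_0)>0$ with the following property. For every $k$ and $0<\varepsilon\le\varepsilon_0$, there are two $k$-matched excitatory feedforward networks in $\mathcal N_g$ whose marked rates differ by at least $2(c\varepsilon)^{\Lambda(k)}$. Each has at most $25\Lambda(k)$ neurons and in-degree at most four.*

Together with (13), this proves the lower bounds in Theorem 1(a) and (b).

*Proof.* Write $\Lambda=\Lambda(k)$.

*Step 1: a layered graph.* Start from $H_1$, or from a triangle if $k=1$. Subdivide one edge and attach a new vertex $o$ to the subdivision point. Direct a breadth-first spanning tree towards $o$, and let the level of a vertex be its distance from $o$.

Each of the $\Lambda$ other edges joins levels $(\ell,\ell)$ or $(\ell,\ell+1)$. In the first case, replace it by a new *source* at level $\ell+1$ that points to both ends. In the second case, use a source at level $\ell+2$, which points to the higher end directly and to the lower end through a new vertex at level $\ell+1$.

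The resulting graph $H$ has $\Lambda$ loops and treewidth greater than $k$. Every edge descends exactly one level. The $\Lambda$ sources have out-degree two, and all other vertices except $o$ have out-degree one. The in-degree $q_a$ of a vertex $a$ is at most two. There are $v\le6\Lambda$ vertices other than $o$, and $v+\Lambda$ edges.

*Step 2: two networks.* We use the parity construction of [14] in the form of [18]. For $\chi\in\{0,1\}$, the network $G_\chi$ has a *group* of neurons $(a,\xi)$ for each vertex $a$. The label $\xi$ assigns a bit $\xi_e$ to each edge at $a$. Modulo two, these bits sum to $\chi$ if $a=o$ and to $0$ otherwise. Each group has at most four neurons. The group $o$ has one, which is marked.

For an edge $e=(a\to a')$, connect $(a,\xi)$ to $(a',\xi')$ when $\xi_e=\xi'_e$. The weight is $w\theta_a$, where $w=\min(g,\frac12)/4$ and $\theta_a\in(0,1]$ is chosen below. In-degrees are at most four. All baselines equal a number $b_*$ at which $\phi$, $\phi'$ and $\phi''$ are nonzero. Such a number exists by (A2).

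For an edge set $Q$, let $\pi_Q$ flip the bits on $Q$ in every label. Let $\partial Q$ be the set of vertices that meet $Q$ an odd number of times. If $\partial Q=\{o\}\triangle\{a_0\}$, then $\pi_Q$ is an isomorphism from $G_0$ without group $a_0$ onto $G_1$ without group $a_0$.

*Step 3: the networks are $k$-matched.* This argument follows [17, 19]. By the theorem of Seymour and Thomas [28], a graph of treewidth greater than $k$ has a *haven*. This assigns to each set $A$ of at most $k+1$ vertices a component $\mathcal B(A)$ of $H-A$, with $\mathcal B(A')\subseteq\mathcal B(A)$ whenever $A\subseteq A'$.

For a set $J$ of at most $k+1$ neurons, let $\bar J$ be the set of groups it meets. Let $\mathcal M$ consist of the maps $\pi_Q|_J$ with $\partial Q=\{o\}\triangle\{a_0\}$ for some $a_0\in\mathcal B(\bar J)$. The first two properties are immediate.

For the third, let $|J|\le k$. For each vertex $a$, choose a path $Q_a$ inside $\mathcal B(\bar J)$ from $a_0$ to a vertex of $\mathcal B(\bar J\cup\{a\})$. Define $\pi$ on group $a$ as $\pi_{Q\triangle Q_a}$. The path avoids $\bar J$, so $\pi_{Q\triangle Q_a}$ agrees with $\pi_Q$ on $J$. Hence $\pi$ is a bijection with the required property.

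*Step 4: the leading term of the rate difference.* Multiplying the outgoing weights of group $a$ by $\theta_a$ is equivalent to keeping the weight $w$ and setting

$$\gamma_a=\theta_a,\qquad\varepsilon_a=\varepsilon\theta_a \tag{14}$$

on that group. With weight $w$, let $\mathcal D$ be the marked rate of $G_0$ minus that of $G_1$, as a function of independent parameters $(\gamma_a,\varepsilon_a)_{a\ne o}$. It is smooth by Lemma 2.

If $\gamma_a=0$, group $a$ is silent, and the isomorphism of Step 2 gives $\mathcal D=0$. If $a$ is a source and $\varepsilon_a=0$, the group sends the same deterministic input to every neuron in its target groups, and again $\mathcal D=0$. Therefore

$$\mathcal D=\Gamma\cdot\prod_{a\ne o}\gamma_a\prod_{a\text{ source}}\varepsilon_a, \tag{15}$$

where $\Gamma$ is the average, over the corresponding box, of the mixed derivative of $\mathcal D$ in these $v+\Lambda$ variables.

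To find $\Gamma(0)$, expand (5) at $\gamma=\varepsilon=0$ as in Section 2.4.1. The coefficient of the monomial in (15) is a sum over diagrams with exactly one vertex in each group. A source emits two edges, and every other non-root vertex emits one.

Suppose some source $a$ sends both edges to the same target, so that an edge $e$ of $H$ at $a$ is unused. Flip the labels along a path from $o$ to $a$, and then flip $\xi_e$ at $a$ alone. This is a bijection between the admissible labelings for $\chi=0$ and $\chi=1$. Such diagrams cancel in $\mathcal D$.

The only remaining diagram is $H$ itself, with combinatorial factor one. Its labelings assign one bit to each edge, subject to all parity conditions. There are $2^\Lambda$ of them for $\chi=0$. There are none for $\chi=1$, as one sees by adding the conditions. Thus

$$\Gamma(0)=2^\Lambda w^{v+\Lambda}\prod_a\phi^{(q_a)}(b_*)\ \lim_{t_o\to\infty}\,\lim_{\delta\to0}\ \delta^v\sum_{(t_a)_{a\ne o}}\ \prod_{a\to a'}h(t_{a'}-t_a)1_{t_{a'}>t_a}.$$

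Choose an interval $[u_0-2u_1,u_0+2u_1]\subset(0,\infty)$, with $u_1>0$, on which $h$ is positive. Restrict each $t_a$ to within $u_1$ of $t_o-u_0\cdot\text{level}(a)$. All time differences then lie in this interval. Hence $|\Gamma(0)|\ge c_1^v$, with $c_1=c_1(\phi,h,g)>0$.

*Step 5: the other terms cannot cancel it.* Let $f(\theta)$ be $\Gamma$ evaluated at (14). A derivative of $f$ of order at most one in each $\theta_a$ involves derivatives of $\mathcal D$ of order at most two in each group parameter. Groups have at most four neurons, so Lemma 2 with $m=2$ bounds all these derivatives of $f$ by $C_1^v$ on $[0,1]^v$. Here $C_1=C_1(\phi,h,g,\varepsilon_0)$.

We telescope over dyadic points, as in sparse-grid interpolation [29]. In one variable, put $\Delta_0f=f(1)$ and $\Delta_lf=f(2^{-l})-f(2^{1-l})$ for $l\ge1$. For $\mathbf l\in\mathbb N_0^v$, let $\Delta_{\mathbf l}$ be the tensor product. Then

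$$f(0)=\sum_{\mathbf l}\Delta_{\mathbf l}f,\qquad|\Delta_{\mathbf l}f|\le C_1^v\,2^{-|\mathbf l|}.$$

The terms with $|\mathbf l|>Kv$ have total size at most $(4C_12^{-K/2})^v$. This is at most $c_1^v/2$ for a large integer $K$ independent of $v$.

There are at most $2^{(K+1)v}$ other terms. Each is a signed sum of at most $2^v$ values of $f$, at points with $\prod_a\theta_a\ge2^{-Kv}$. At one such point, therefore, $|f(\theta)|\ge\frac12c_1^v2^{-(K+2)v}$. For this $\theta$, (15) gives

$$|\mathcal D|\ge\tfrac12\big(c_12^{-3K-2}\big)^v\varepsilon^\Lambda.$$

Since $v\le6\Lambda$, the proposition follows. ∎

### 3.6 The coupling threshold

It remains to prove Theorem 1(c). The case $g<1$ is contained in (b).

*The case $g=1$.* Fix $\eta>0$. The increment $\phi(x+\eta)-\phi(x)$ tends to zero as $x\to\pm\infty$, so it attains its maximum. That maximum is less than $\eta$, because a bounded analytic function cannot have slope one on an interval. Write it as $(1-2c_\eta)\eta$. At least half of any longer interval is covered by disjoint intervals of length $\eta$. It follows that, for all $x,y$,

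$$|\phi(x)-\phi(y)|\le(1-c_\eta)|x-y|+c_\eta\eta.$$

Couple the networks with weights $W$ and $(1-\varsigma)W$, where $0<\varsigma<1$. Let $d=\sup_{i,t}\mathbb E|\phi(X_i(t))-\phi(X_i'(t))|$. By (2), their inputs differ in mean by at most $d+\varsigma$. Thus $d\le(1-c_\eta)(d+\varsigma)+c_\eta\eta$, which gives $d\le\eta+\varsigma/c_\eta$.

Applying a closure to the rescaled weights is again a closure, so

$$\mathcal E_k(1,\varepsilon)\le\mathcal E_k(1-\varsigma,\varepsilon)+\eta+\varsigma/c_\eta.$$

Let $k\to\infty$, then $\varsigma\to0$, and then $\eta\to0$.

*The case $g>1$.* Choose $x_*$, $d_*>0$ and $\kappa>1$ with $g\phi'>\kappa$ on $[x_*,x_*+gd_*]$. Suppose that two $k$-matched excitatory feedforward networks in $\mathcal N_g$ have marked rates with $0<r'-r<d_*$.

Replace each network by $M$ disjoint copies and a new marked neuron. This neuron has baseline $x_*-gr$ and receives weight $g/M$ from each old marked neuron. The new networks are excitatory, feedforward and in $\mathcal N_g$. They are also $k$-matched: use maps from $\mathcal M$ on each copy, and pair the new neurons with each other.

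The filtered output of an old marked neuron has second moment at most $2+2\varepsilon\|h\|_*$, as one sees by splitting off its compensator. The copies are independent. As $M\to\infty$, the new rates therefore tend to $\phi(x_*)$ and $\phi(x_*+g(r'-r))$. For large $M$ they differ by at least $\kappa(r'-r)$.

Start from Proposition 3 and repeat this step until the gap is at least $d_*$. Every closure of order $k$ gives both marked neurons the same output, so $\mathcal E_k(g,\varepsilon)\ge d_*/2$. This completes the proof of Theorem 1. ∎

## 4 Conclusions and Discussion

For analytic sigmoid gains and $g<1$, the worst-case accuracy of moment closure is governed by the topology of Feynman diagrams. The number of loops sets the size of a contribution, and the treewidth sets the number of neurons that must be tracked jointly. Each additional neuron gains asymptotically at least three loop orders, but only a bounded number on average. No finite order is exact, and networks of $O(k)$ neurons suffice to defeat order $k$. For linear gains, by contrast, order one already gives the exact rates.

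Theorem 2 supplies, in this setting, the general justification of the loop expansion that was left open in [1]. It also gives an alternative with geometrically bounded terms, obtained by counting spiking neurons instead of loops. For $g>1$ the expansions remain valid on bounded time windows, but no closure predicts stationary rates uniformly over all networks. The counterexamples are feedforward, so all eigenvalues of their mean-field stability matrices vanish. These eigenvalues alone therefore cannot certify a prediction.

Several restrictions should be kept in mind. The bounds are worst-case statements, and closures may do better on typical random networks. Unbounded or rectified gains, including the one simulated in [1], are not covered. The lower bounds are proved for firing rates, while the upper bounds of Theorem 2 apply to cumulant densities at distinct times. The order of a closure counts neuron indices and does not measure the cost of resolving time dependence. Finally, we have not determined the growth constant of $\Lambda(k)$, or whether the factor $\Lambda(k)^{\Lambda(k)}$ in (7) can be removed.

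## Abbreviations

LNP, linear-nonlinear Poisson.
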